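# HOW MUCH CAN A PSEUDO-SPLINE LOSE? SHARP COMPARISON WITH THIN PLATE SPLINES ON THE SPHERE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wahba obtained closed form pseudo-splines on the sphere by exchanging the thin plate penalty $J_m$ for an equivalent penalty $Q_m$, and stated that the exchange preserves convergence rates. For integer $m\ge2$ we determine how far this holds for arbitrary designs, with errors taken in the worst case over a Sobolev ball of order $s\ge m$. If $s\le m+1$, the two methods have the same errors up to a constant independent of the design. For every $s>m+1$ this fails, both for interpolation and for smoothing. Put $\sigma=s-m$. For $1<\sigma\le\min(m,3)$, the largest ratio of the optimally tuned mean square errors at the data points, over designs of $n$ observations, is $n^\kappa$ up to powers of $\log n$, where

$$\kappa=\frac{\sigma-1}{\max\{(m+1)(2\sigma-1),\ ((m+1)\sigma-m)(s-1)/\sigma\}}.$$

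The lower bound holds for $1<\sigma\le m$. For $m=2$, $s=4$ the loss is $n^{1/9}$. A combination of $m$ of Wahba's kernels removes the loss for all $m\le s\le2m$.

**Key words.** splines on the sphere, pseudo-splines, equivalent penalties, superconvergence, lower bounds

**1. Introduction.** Weather stations are dense in some places and absent in others, and the field they measure may be smoother than the analyst has assumed. Suppose the field is estimated by a spline whose penalty has been altered for ease of computation. We wish to know how much accuracy the alteration can cost.

Let $u_{\nu k}$ be the coefficients of a function $u$ on the unit sphere $S$ in orthonormal spherical harmonics. For real $t$ put

$$|u|_t^2=\sum_{\nu\ge1}\sum_{k=-\nu}^{\nu}[\nu(\nu+1)]^t u_{\nu k}^2,$$

and let $\mathcal H_t$ be the corresponding Sobolev space. Fix an integer $m\ge2$. Wahba [16] introduced the penalties $J(u)=J_m(u)=|u|_m^2$ and

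$$Q(u)=Q_m(u)=\sum_{\nu\ge1}\sum_k(\nu+\tfrac12)(\nu+1)(\nu+2)\cdots(\nu+2m-1)\,u_{\nu k}^2. \tag{1.1}$$

A *design* is a list $P_1,\dots,P_n$ of points of $S$, with repetitions allowed. Its distinct points are the *sites*. Given data $z_i$, the thin plate spline is the $u\in\mathcal H_m$ minimizing

$$\text{A)}\quad J(u)\ \text{ subject to } u(P_i)=z_i,\qquad\text{or}\qquad\text{B)}\quad\frac1n\sum_{i=1}^n(u(P_i)-z_i)^2+\lambda J(u).$$

The pseudo-spline uses $Q$ in place of $J$. Its kernel is elementary, while the formulas for the spline kernel involve polylogarithms (see Beatson and zu Castell [1]). From $J\le Q\le m^{2m}J$ it is inferred in [16] that the convergence rates agree. No class of functions is named there. For the unit ball of $\mathcal H_m$ the inference is sound, and our concern is with smoother classes.

The known bounds for such classes suggest that nothing changes. Schaback's doubling argument [13] gives the same global interpolation rates, in terms of the fill distance, for all equivalent rotation invariant penalties; see Brownlee, Georgoulis and Levesley [3] and Hangelbroek, Rieger and Wright [8]. For random fields, Stein [15] and Kirchner and Bolin [11] show that a covariance with the right high frequency behavior gives asymptotically optimal predictions.

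Two ways for equivalent kernels to differ are known. On a domain with boundary they may impose different boundary conditions (Schaback [14]; Karvonen, Santin and Wenzel [10]). Also, Hou and Li [9] have constructed Sobolev-equivalent kernels whose bias over Hölder classes is not of optimal order. Neither applies here. The sphere has no boundary, both kernels are prescribed, and their powers generate the same Sobolev scale.

To state the results, let $z_i=f(P_i)+\epsilon_i$, with uncorrelated errors of mean zero and variance one. Write $\|u\|_{(n)}^2=n^{-1}\sum u(P_i)^2$. Using the loss of Craven and Wahba [4], define

$$M_J(s)=\inf_{\lambda>0}\ \sup_{|f|_s\le1}\mathbb E\|\hat u_\lambda-f\|_{(n)}^2,$$

where $\hat u_\lambda$ solves B). Define $M_Q(s)$ likewise, and let $\Gamma_n(s)$ be the supremum of $M_Q(s)/M_J(s)$ over designs of $n$ observations. Throughout, $s\ge m$ and $\sigma=s-m$. For $\sigma>1$ put

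$$D_1=(m+1)(2\sigma-1),\quad D_2=\frac{((m+1)\sigma-m)(s-1)}{\sigma},\quad D=\max(D_1,D_2),\quad\kappa=\frac{\sigma-1}{D}. \tag{1.2}$$

We prove that $\Gamma_n(s)$ *is bounded if and only if* $s\le m+1$, and that for large $n$

$$n^{\kappa}(\log n)^{-C}\le\Gamma_n(s)\le Cn^\kappa\log n,\qquad m+1<s\le\min(2m,m+3). \tag{1.3}$$

For $m=2$ and $m=3$ this settles the whole superconvergence range $m\le s\le2m$.

The cause of the loss is that $J$ is local and $Q$ is not. A small ring of stations isolates the spline inside it from what happens outside. The pseudo-spline lets the error in a surrounding data void pass through the ring. The designs attaining the lower bound have heavily replicated sites, but their empirical distributions converge to the uniform distribution.

Section 2 treats $s\le m+1$ and gives the improved closed form kernels. Section 3 studies interpolation inside a ring. The lower bound in (1.3) is proved in § 4 and the upper bound in § 5.

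**2. The range in which the errors agree.** We write $a\lesssim b$ for $a\le Cb$, with $C$ depending only on $m$, $s$ and the penalties, and $a\asymp b$ for a two-sided bound. The letters $J,Q$ also denote the bilinear forms. Note that $|u|_t$ increases with $t$.

Let $U^J_\lambda f$ solve B) for the exact data $f(P_i)$, let $U_0^Jf$ solve A), and put $E^J_\lambda f=f-U_\lambda^Jf$. For $\lambda>0$,

$$\lambda J(U^J_\lambda f,v)=\langle E^J_\lambda f,v\rangle_{(n)}\quad(v\in\mathcal H_m),\qquad\|E^J_\lambda f\|_{(n)}^2+\lambda J(U_\lambda^Jf)\le\lambda J(f). \tag{2.1}$$

The first relation characterizes $U^J_\lambda f$. The interpolant is characterized by its $J$-orthogonality to all functions vanishing at the sites, and $J(U_0^Jf)\le J(f)$.

On functions defined at the sites, let $A$ be the self-adjoint operator with

$$\langle Az,z\rangle_{(n)}=\min\{J(u):u=z\text{ at the sites}\}.$$

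Let $0=\alpha_1\le\alpha_2\le\cdots$ be its eigenvalues. At the sites $E^J_\lambda=\lambda A(1+\lambda A)^{-1}$. Thus $M_J(s)=\inf_\lambda\{b_J(\lambda)^2+V_J(\lambda)\}$, where

$$b_J(\lambda)=\sup_{|f|_s\le1}\|E_\lambda^Jf\|_{(n)},\qquad V_J(\lambda)=\frac1n\sum_j(1+\lambda\alpha_j)^{-2}. \tag{2.2}$$

The bias $b_J$ increases with $\lambda$, and $b_J(\lambda)^2\le\lambda$. The variance $V_J$ decreases and is at least $1/n$. We use the same notation for other penalties.

Consider a penalty

$$\tilde Q(u)=\sum_{\nu\ge1}\sum_k(1+\tau_\nu)[\nu(\nu+1)]^mu_{\nu k}^2,\qquad1+\tau_\nu>0,\quad\tau_\nu=O(\nu^{-p}),\quad p>0. \tag{2.3}$$

Wahba's $Q$ has this form with $p=1$ and $\tau_\nu\ge0$, so

$$|Q(u,v)-J(u,v)|\lesssim|u|_{m-1}|v|_m. \tag{2.4}$$

Let $T$ multiply harmonics of degree $\nu\ge1$ by $\tau_\nu$ and annihilate constants. Given $f$, put $u=U_\lambda^{\tilde Q}f$ and $g=f+Tu$. Then $\tilde Q(u,v)=J((1+T)u,v)$ and $f-u=g-(1+T)u$. The characterizations above give, for every $\lambda\ge0$,

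$$U^J_\lambda g=(1+T)u,\qquad E_\lambda^{\tilde Q}f=E_\lambda^Jg. \tag{2.5}$$

Moreover $|Tu|_{m+p}\lesssim|u|_m\lesssim|f|_m$, so $|g|_s\lesssim|f|_s$ when $s\le m+p$. The roles of $J$ and $\tilde Q$ may be exchanged. Finally, the minimax principle shows that the eigenvalues $\alpha_j$ for the two penalties are comparable, so $V_{\tilde Q}\asymp V_J$. This proves the following.

**THEOREM 1.** *Let $\tilde Q$ satisfy (2.3) and let $m\le s\le m+p$. Uniformly over designs, $\lambda\ge0$, and seminorms $\|\cdot\|$ on $\mathcal H_m$,*

$$\sup_{|f|_s\le1}\|E_\lambda^{\tilde Q}f\|\asymp\sup_{|f|_s\le1}\|E^J_\lambda f\|,\qquad M_{\tilde Q}(s)\asymp M_J(s).$$

*For Wahba's pseudo-splines this holds when $m\le s\le m+1$.*

The range can be enlarged while keeping a closed form, by the classical device of factorial series. Put $F_r(\nu)=[(\nu+1)\cdots(\nu+r)]^{-1}$, $F_0=1$. For $c\in\{0,1\}$,

$$\frac{F_r(\nu)}{\nu+c}=F_{r+1}(\nu)+(r+1-c)\frac{F_{r+1}(\nu)}{\nu+c}.$$

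Repeated use of this identity gives, for each integer $p\ge1$,

$$\frac{\nu+\frac12}{[\nu(\nu+1)]^m}=\frac{1/2}{\nu^{m-1}(\nu+1)^m}+\frac{1/2}{\nu^m(\nu+1)^{m-1}}=\sum_{j<p}a_jF_{2m-1+j}(\nu)+O(\nu^{1-2m-p}),$$

with $a_0=1$ and all $a_j\ge0$. The functions $q_r(z)=\int_0^1(1-h)^r(1-2hz+h^2)^{-1/2}dh$ are elementary, and $q_r/r!$ has Legendre coefficients $F_{r+1}(\nu)$ [16, § 3]. Let $\gamma$ denote angular distance. By the addition formula, the kernel

$$\frac1{2\pi}\sum_{j<p}\frac{a_j}{(2m-2+j)!}\,q_{2m-2+j}(\cos\gamma(P,P')) \tag{2.6}$$

has positive eigenvalues $[\nu(\nu+1)]^{-m}(1+O(\nu^{-p}))$ for $\nu\ge1$. Hence Theorem 1 applies.

**THEOREM 2.** *The pseudo-splines with kernel (2.6), constants being unpenalized, satisfy the conclusions of Theorem 1 for $m\le s\le m+p$.*

The choice $p=m$ reaches $s=2m$. For $m=2$ one finds $a_1=9/2$, so it suffices to replace $q_2$ in [16] by $q_2+\frac32q_3$.

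**3. Interpolation inside a ring of stations.** Let $\|u\|_{j,\Omega}$ be the full Sobolev norm of integer order $j$ on $\Omega$, and $\|u\|_j=\|u\|_{j,S}\asymp|u_{00}|+|u|_j$. If $u$ has a zero, Sobolev's inequality gives $|u_{00}|\lesssim|u|_{3/2}$. Then $\|u\|_m\lesssim|u|_m$ and $\|u\|_{m-1}\lesssim|u|_{m-1/2}$.

We need a form of Duchon's estimate [5]. There is $K=K(m)\ge20$ with the following property. Let $B$ be a cap of radius $\rho\le1$ containing a cap $B'$ of radius $\rho/10$. If every point of $B'$ is within $\rho/K$ of a zero of $u$, then

$$\|u\|_{j,B}\lesssim\rho^{m-j}\|u\|_{m,B}\quad(0\le j\le m),\qquad\sup_B|u|\lesssim\rho^{m-1}\|u\|_{m,B}. \tag{3.1}$$

To see this, scale normal coordinates so that $B$ is the unit disc. Up to a polynomial of degree less than $m$, the function $u$ is controlled by its $m$th derivatives. For large $K$, Markov's inequality controls that polynomial by its values at the zeros.

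Write $B_r$ for the open cap of radius $r$ about a point $O$. Given $\Lambda$, a *ring* of radius $r$ is a maximal $(r/\Lambda)$-separated subset of the band $r\le\gamma(O,\cdot)\le2r$. It has $O(\Lambda^2)$ points, and it comes within $\delta=r/\Lambda$ of every point of the band. We always take $r$ small and $\Lambda\ge\log^2(1/r)$. Cutoff functions are smooth, with the usual derivative bounds.

*The spline.* Let the finite set $Z$ contain a ring of radius $r$. Suppose that $v\in\mathcal H_m$ satisfies

$$v=0\text{ on }Z\setminus B_r,\qquad J(v,g)=0\ \text{ whenever }g=0\text{ on }Z\cup B_r. \tag{3.2}$$

We use the decay argument of Matveev [12] and of Hangelbroek, Narcowich and Ward [6], [7]. Put $I(t)=\|v\|_{m,S\setminus B_t}^2$. For $r\le t\le3r/2-3K\delta$, take a cutoff $\eta$ equal to $0$ on $B_{t+K\delta}$ and to $1$ off $B_{t+2K\delta}$. Then

$$I(t+3K\delta)\lesssim J(\eta v)=-J((1-\eta)v,\eta v)\lesssim I(t)-I(t+3K\delta).$$

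For the last step, recall that $J$ is an integral of products of derivatives of order at most $m$. Only the band where $\eta$ varies contributes. Cover it with bounded overlap by caps of radius $K\delta$ centered in it, and use (3.1).

Iteration gives $I(3r/2)\lesssim e^{-c\Lambda}|v|_m^2$, and $e^{-c\Lambda}$ is smaller than any power of $r$. Let $v_0$ be $v$ times a cutoff which equals $1$ on $B_{3r/2}$ and is supported in $B_{7r/4}$. Then $v_0=v$ on $Z$, and

$$\|v-v_0\|_m\lesssim r^m|v|_m,\qquad|v_0|_t+|v|_t\lesssim r^{m-t}|v|_m\quad(0\le t\le m). \tag{3.3}$$

The second bound follows for $t=0$ from (3.1) on $B_{2r}$, and then in general from Hölder's inequality. Consequently

$$|J(f,v)|\le|f|_s|v|_{2m-s}\lesssim r^\sigma|f|_s|v|_m,\qquad m\le s\le2m. \tag{3.4}$$

For $P\in B_r$, let $v_P$ represent evaluation at $P$ in the space of functions vanishing on $Z$, with inner product $J$. It satisfies (3.2). For interpolation on $Z$ we have $E_0^Jf(P)=J(f,v_P)$. By (3.1) and (3.4),

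$$|v_P|_m\lesssim r^{m-1},\qquad|E_0^Jf(P)|\lesssim r^{s-1}|f|_s\quad(m\le s\le 2m). \tag{3.5}$$

*The nonlocal part of $Q$.* With $a=\nu+\frac12$, the weight in (1.1) is

$$a(a+\tfrac12)(a+\tfrac32)\cdots(a+2m-\tfrac32)=p_0(a^2)+p_1(a^2)/a,$$

where $p_0,p_1$ are polynomials and $p_1$ has degree exactly $m$. The numbers $a^2$ are the eigenvalues of $\frac14-\Delta$. The numbers $1/a$ are the eigenvalues of the kernel $1/(2\pi h)$, where $h$ is chordal distance. Also $\Delta h^b=b^2h^{b-2}-\frac14b(b+2)h^b$. Thus, for $u,w\in\mathcal H_m$ with disjoint supports,

$$Q(u,w)=\iint k(h)\,u(P)w(P')\,dP\,dP',\qquad k(h)=c_0h^{-2m-1}(1+O(h^2)),\quad c_0\ne0. \tag{3.6}$$

The omission of $\nu=0$ from (1.1) changes $k$ only by a constant.

For the rest of this section let $\ell\to0$, let $\log^2(1/\ell)\le\Lambda\le\log^3(1/\ell)$, and put $\delta=\ell/\Lambda$. Assume that $Z\cap B_{1/\Lambda}$ is exactly a ring of radius $\ell$. We write $a\lessapprox b$ for $a\lesssim\Lambda^Cb$.

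*A test function.* Use a complex normal coordinate $x$ at $O$, with $r=|x|$. Define

$$W(x)=\operatorname{Re}(x^{m-1})\int_2^{|x|}\Bigl(1-\frac4{t^2}\Bigr)^{m-1}\frac{dt}t\quad(|x|\ge2),\qquad W(x)=0\quad(|x|<2).$$

This function is $C^{m-1}$, with bounded $m$th derivatives. For $|x|>2$ it is the real part of a combination of $x^{m-1}\log|x|$ and $x^{m-1-j}\bar x^{-j}$, $0\le j<m$. There it is annihilated by the $m$th power of the plane Laplacian.

Put $w(x)=\ell^{m-1}W(x/\ell)\zeta(\Lambda x)$, where $\zeta$ is a cutoff supported in $|x|<1$ and equal to $1$ on $|x|\le\frac12$. Then $w$ vanishes on $Z\cup B_{2\ell}$, and $|\partial^jw|\lesssim r^{m-1-j}\log(r/\ell)$ for $r>2\ell$, $j\le2m$. The operator $\Delta^m$ differs from its plane counterpart by terms of order $2m$ with coefficients $O(r)$, and by lower order terms with bounded coefficients. Hence

$$\|w\|_m\lessapprox1,\qquad|\Delta^mw|\lessapprox r^{-m}\quad(r>2\ell).$$

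We claim that every $d\in\mathcal H_m$ vanishing on $Z$ satisfies

$$|Q(d,w)|\lesssim\Lambda^{-1/2}\|d\|_m+\Lambda^C\|d\|_{m-1}. \tag{3.7}$$

By (2.4) it suffices to prove this for $J$. Let $\eta$ equal $1$ on $B_{2\ell+\delta}$ and $0$ off $B_{2\ell+2\delta}$. Cover $\Sigma=\{2\ell\le r\le2\ell+2\delta\}$, with bounded overlap, by caps of radius $K\delta$ centered on $r=2\ell$. Then (3.1) gives $\|d\|_{j,\Sigma}\lesssim\delta^{m-j}\|d\|_m$. With $g=(1-\eta)d$ it follows that

$$|J(\eta d,w)|\lesssim\|d\|_m\|w\|_{m,\Sigma}\lesssim\Lambda^{-1/2}\|d\|_m,\qquad\|g\|_{m-1}\lesssim\|d\|_{m-1}+\delta\|d\|_m.$$

Taylor's formula along rays gives $|g(re^{i\theta})|\le r^{m-2}\int_{2\ell}^1|\partial_t^{m-1}g(te^{i\theta})|\,dt$ for $r\le1$. Since $w$ is smooth near the support of $g$, integration by parts and the Cauchy–Schwarz inequality yield

$$|J(g,w)|=\Bigl|\int g\,\Delta^mw\Bigr|\lessapprox\int_{2\ell}^1\frac{dr}r\cdot\int_0^{2\pi}\!\!\int_{2\ell}^1|\partial_t^{m-1}g|\,dt\,d\theta\lessapprox\|g\|_{m-1}.$$

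This proves (3.7), because $\delta\Lambda^C\lesssim\Lambda^{-1/2}$.

*The pseudo-spline.* The function $\Phi(x)=\int W(y)|x-y|^{-2m-1}dy$ is smooth for $|x|<2$. Its Wirtinger derivative $\partial_x^{m-1}\Phi(0)$ is a positive multiple of $\int W(y)y^{1-m}|y|^{-2m-1}dy$. In polar coordinates this integral is seen to be positive. We can therefore fix a smooth $\varphi$, supported in $|x|<1$, with $\int\varphi\Phi\ne0$. Put $\varphi_\ell(x)=\ell^{m-1}\varphi(x/\ell)$, so that $\|\varphi_\ell\|_m\lesssim1$.

Enlarge $Z$ to $Z'$ by adding points of $B_\ell$ until $Z'\cap\bar B_{2\ell}$ is a maximal $\delta$-separated subset of $\bar B_{2\ell}$. Let $v$ be the spline and $\chi$ the pseudo-spline interpolating $\varphi_\ell$ on $Z'$. Both vanish on $Z$, and $|v|_m+|\chi|_m\lesssim1$. Also $v$ satisfies (3.2) for $Z'$. By orthogonality, (2.4) and (3.3),

$$Q(\chi-v)=-(Q-J)(v,\chi-v)\lesssim\ell\,|\chi-v|_m.$$

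Thus $d=\chi-v_0$ vanishes on $Z'$ and has $\|d\|_m\lesssim\ell$.

The difference $v_0-\varphi_\ell$ vanishes on $Z'$ and is supported in $B_{7\ell/4}$. By (3.1) it is uniformly $O(\delta^{m-1})=o(\ell^{m-1})$. Rescaling (3.6) and using dominated convergence, we obtain

$$Q(v_0,w)=c_0\ell\Bigl(\int\varphi\Phi+o(1)\Bigr).$$

But $Q(\chi,w)=0$, since $w$ vanishes on $Z'$. So $|Q(d,w)|\gtrsim\ell$, and (3.7) forces

$$|d|_{m-1/2}\gtrsim\|d\|_{m-1}\gtrapprox\ell.$$

Let $s>m+1$. Hölder's inequality between the orders $2m-s$ and $m$, together with $|d|_m\lesssim\ell$, now gives $|d|_{2m-s}\gtrapprox\ell$. On the other hand $|v_0|_{2m-s}\lesssim\ell^{\min(\sigma,m)}$ by (3.3), and $\min(\sigma,m)>1$. Hence $|\chi|_{2m-s}\gtrapprox\ell$. By duality there is $f$ with $|f|_s=1$ and $Q(f,\chi)\gtrapprox\ell$.

Let $e=E_0^Qf$ be the error of interpolation on $Z$. For each of the $O(\Lambda^2)$ points $P\in Z'\setminus Z$, take a bump $\beta_P$ of radius $\delta/2$ with $\beta_P(P)=1$. Since $\chi$ vanishes on $Z$ and $e-\sum e(P)\beta_P$ vanishes on $Z'$,

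$$Q(f,\chi)=Q(e,\chi)=\sum_Pe(P)Q(\beta_P,\chi)\lessapprox\ell^{1-m}\max_P|e(P)|.$$

Together with (3.5), this establishes the following.

**THEOREM 3.** *Let $s>m+1$, let $\ell$ be sufficiently small, and let $\log^2(1/\ell)\le\Lambda\le\log^3(1/\ell)$. Interpolate on any finite set $Z$ whose intersection with $B_{1/\Lambda}$ is a ring of radius $\ell$. Then*

$$\sup_{|f|_s\le1}\ \sup_{B_\ell}|E_0^Jf|\le C\ell^{\min(s,2m)-1}.$$

*However, there are $f$ with $|f|_s=1$ and $P_0\in B_\ell$, at distance at least $\ell/\Lambda$ from $Z$, such that*

$$|E_0^Qf(P_0)|\ge\ell^m\Lambda^{-C}.$$

By Theorem 1 and (3.5) at $s=m+1$, the pseudo-spline error in $B_\ell$ is $O(\ell^m)$. So the exponent $m$ is exact, and no further smoothness improves it.

**4. Designs on which smoothing loses a power of $n$.** We use one ring to make the pseudo-spline biased unless $\lambda$ is small, and a cluster of sites elsewhere to make a small $\lambda$ costly in variance. Let $1<\sigma\le m$ and let $n$ be large. Put

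$$\ell=n^{-1/(2D)},\qquad G=\ell^{2-2\sigma}=n^\kappa,\qquad\lambda_1=\frac{\ell^{-2\sigma}}n,\qquad\lambda_0=G^m\lambda_1=\frac{\varepsilon^{-2\sigma}}n, \tag{4.1}$$

the last equality defining $\varepsilon<\ell$. The two entries of the maximum in (1.2) give

$$\lambda_0^2\ell^{2-2m}=\ell^{-2D_1}/n^2\le1/n,\qquad\varepsilon^{2-2s}=\ell^{-2D_2}\le n. \tag{4.2}$$

Take $\Lambda=\log^2n$, and let $O'$ be the antipode of $O$. Let $Z_0$ consist of:

- a ring of radius $\ell$ about $O$;
- rings about $O'$ of all radii $4^i\varepsilon\le1/(4\Lambda)$, $i\ge0$;
- a grid, that is, a maximal $(1/\Lambda)$-separated subset of the complement of the caps of radius $1/\Lambda$ about $O$ and $O'$.

Let $Z_1$ be a maximal $(\varepsilon/\sqrt G)$-separated subset of the cap of radius $\varepsilon/2$ about $O'$. Then $\#Z_0\lessapprox1$ and $\#Z_1\asymp G$. Apply Theorem 3 to $Z=Z_0\cup Z_1$, obtaining a function $f_*$ and a point $P_0$. The sites are the points of $Z\cup\{P_0\}$.

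Place $\lceil\ell^{2-2s}/\Lambda\rceil$ observations at $P_0$, then $\lceil\varepsilon^{2-2s}/(G\Lambda)\rceil$ at each point of $Z_1$, and $\lfloor n/\Lambda^3\rfloor$ at each ring point. By (4.2) this uses $o(n)$ observations. Divide the rest among the grid points in proportion to the areas of the grid's Voronoi cells, up to rounding. The cells have diameter $O(1/\Lambda)$, so the empirical distribution converges weakly to the uniform one.

For a site $P$, let $\mu_P$ be its fraction of the observations and $\delta_P$ its distance from the other sites. We have $\mu_P\gtrapprox1$ on $Z_0$.

*The spline at $\lambda_0$.* Let $|f|_s\le1$, and let $u$ be the spline interpolating $f$ on $Z_0$ only. Applying (3.5) about both poles,

$$\|f-u\|_{(n)}^2\lesssim\frac{\ell^{2-2s}}n\ell^{2s-2}+\frac{\varepsilon^{2-2s}}n\varepsilon^{2s-2}=\frac2n.$$

Let $\chi_P$, $P\in Z_0$, be the Lagrange splines for $Z_0$. Then $J(u,g)=\sum_{Z_0}c_Pg(P)$ for all $g$, with $c_P=J(f,\chi_P)$. Comparison with a bump gives $|\chi_P|_m\lesssim\delta_P^{1-m}$.

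If $P$ is on a ring of radius $r$ about $O'$, other than the outermost, then (3.4) for the next ring gives

$$|c_P|\lessapprox r^{\sigma+1-m}\le\max(1,\varepsilon^{\sigma+1-m}).$$

For every other $P\in Z_0$ we have $\delta_P\gtrapprox\ell$, so $|c_P|\lessapprox\ell^{1-m}$. Since $\lambda_0^2\varepsilon^{2\sigma+2-2m}=\varepsilon^{2-2s}/n^2$, (4.2) shows that $\lambda_0^2c_P^2\lessapprox1/n$ in all cases.

By (2.1), $e=E_{\lambda_0}^Ju$ satisfies $\|e\|_{(n)}^2\le\lambda_0J(u,e)$. Therefore

$$\|e\|_{(n)}^2\le\lambda_0^2\sum_{Z_0}c_P^2/\mu_P\lessapprox1/n.$$

As $E^J_{\lambda_0}$ is a contraction for $\|\cdot\|_{(n)}$, we conclude that $b_J(\lambda_0)^2\lessapprox1/n$.

For the variance,

$$nV_J(\lambda_0)\le\sum_j(1+\lambda_0\alpha_j)^{-1}=\sum_i\|g_i\|_{(n)}^2,$$

where $\{g_i\}$ is any orthonormal basis of $\mathcal H_m$ for the form $\|\cdot\|_{(n)}^2+\lambda_0J$. Choose it so that all but $\#Z_0$ members vanish on $Z_0$. The exceptional members contribute at most one each. The others satisfy $\sum g_i(P)^2\le|v_P|_m^2/\lambda_0$, with $v_P$ taken relative to $Z_0$. By (3.5),

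$$nV_J(\lambda_0)\lesssim\#Z_0+\frac{\ell^{-2\sigma}+\varepsilon^{-2\sigma}}{n\lambda_0}\lessapprox1.$$

*The pseudo-spline at any $\lambda$.* Every site satisfies $\mu_P\delta_P^{2m-2}\gtrapprox\lambda_1$. Indeed, up to powers of $\Lambda$, the left side is at least $\ell^{-2\sigma}/n$ at $P_0$, at least $\varepsilon^{-2\sigma}/(nG^m)$ on $Z_1$, and at least $\varepsilon^{2m-2}\ge\lambda_0$ on $Z_0$.

Now let $A$ be the operator belonging to $Q$, with largest eigenvalue $\alpha_*$. Interpolating by bumps with disjoint supports and using $Q\lesssim J$, we get $\langle Az,z\rangle_{(n)}\lesssim\sum z(P)^2\delta_P^{2-2m}$. Hence $\alpha_*\lessapprox1/\lambda_1$.

If $\lambda\le1/\alpha_*$, then $V_Q(\lambda)\ge\#Z_1/(4n)\gtrsim G/n$.

If $\lambda\ge1/\alpha_*$, then $\|E_\lambda^Qf_*\|_{(n)}\ge\|Af_*\|_{(n)}/(2\alpha_*)$. Let $\chi$ be the pseudo-spline equal to $1$ at $P_0$ and $0$ on $Z$. Let $e_*$ be the error of pseudo-spline interpolation of $f_*$ on $Z$. Orthogonality gives

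$$\langle Af_*,\chi\rangle_{(n)}=Q(f_*,\chi)=Q(e_*,\chi)=e_*(P_0)Q(\chi).$$

Here $|e_*(P_0)|\gtrapprox\ell^m$ by Theorem 3, $Q(\chi)\gtrsim\ell^{2-2m}$ by (3.1), and $\|\chi\|_{(n)}^2\lesssim\ell^{2-2s}/n$. Therefore

$$\|E^Q_\lambda f_*\|_{(n)}^2\gtrapprox\lambda_1^2\,\ell^{4-2m}\,n\ell^{2s-2}=G/n.$$

The two estimates give our lower bound.

**THEOREM 4.** *Let $m+1<s\le2m$. For all large $n$ there are designs, with empirical distributions converging weakly to the uniform distribution, such that*

$$M_J(s)\le n^{-1}(\log n)^C,\qquad M_Q(s)\ge n^{\kappa-1}(\log n)^{-C}.$$

*For each $n$, a single function with $|f|_s=1$ gives the second bound for every fixed $\lambda>0$.*

Theorem 3 allows us to choose $f_*$ with $|f_*|_{s'}=1$ for any prescribed $s'\ge s$, and $M_J(s')\le M_J(s)$. The construction for $s=2m$ therefore shows that $\Gamma_n(s')$ grows at least like a power of $n$ for every $s'>2m$ as well.

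Exact replication is not needed. The proof bounds $M_J$ at the one value $\lambda_0$. It bounds $M_Q$ by the smaller of the squared bias and the variance at the one value $1/\alpha_*$. At fixed $\lambda>0$ these quantities are continuous in the design, so the points may be moved slightly apart.

**5. The largest possible loss.** Let $1<\sigma\le\min(m,3)$, let $n\ge2$, and fix any design. Put $b^2=2M_J(s)\ge1/n$. Choose $\lambda_0$ with $b_J(\lambda_0)\le b$ and $V_J(\lambda_0)\le b^2$. Since $b_J(\lambda)^2\le\lambda$, we may assume $\lambda_0\ge b^2$. Set

$$\bar\lambda=\min\{\lambda_0,\ b^{2(m-1)/(s-1)}\}\ge1/n.$$

We shall use the pseudo-spline with parameter $\bar\lambda/n^{m\kappa}$.

*The variance.* We first show that

$$V_J(\bar\lambda/t)\lesssim t^{1/m}b^2\log n,\qquad t\ge1. \tag{5.1}$$

The partition used is that of Birman and Solomyak [2]. Let $\mathcal N(\lambda)=\#\{j:\lambda\alpha_j\le1\}$, with the eigenvalues belonging to $J$. Then $\mathcal N(\lambda_0)\le4nb^2$.

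Project the dyadic squares on the faces of a cube onto $S$. Call a cell of side $r=2^{-i}$ *$\lambda$-large* if its fraction $\mu$ of the observations satisfies $\mu r^{2m-2}>\lambda$. Let $H(\lambda)$ count these cells. The maximal cells that are not large partition $S$, and there are at most $6+4H(\lambda)$ of them.

Suppose $u$ has mean zero and, on each cell of this partition, is orthogonal in the face coordinates to the polynomials of degree less than $m$. The scaled Sobolev and Poincaré inequalities give $\|u\|_{(n)}^2\le C\lambda J(u)$. Counting the constraints,

$$\mathcal N(2C\lambda)\lesssim1+H(\lambda). \tag{5.2}$$

A cell of the partition has at most $\min(4^i,t2^{-i(2m-2)})$ descendants, $i$ generations down, that are $(\lambda/t)$-large. Summing over $i\ge0$,

$$H(\lambda/t)\lesssim t^{1/m}(1+H(\lambda)). \tag{5.3}$$

Now let $C_1$ be a large constant, and consider the $C_1\bar\lambda$-large cells of one side $r$. If there are any, then $r^{2m-2}>\bar\lambda$. A fixed proportion of them carry bumps $\beta_i$ of scale $r$ which equal $1$ on the cell and have disjoint supports. For $f=\sum z_i\beta_i$,

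$$\|f\|_{(n)}^2\ge C_1\bar\lambda r^{2-2m}\sum z_i^2,\qquad|f|_t^2\lesssim r^{2-2t}\sum z_i^2\quad(0\le t\le2m).$$

The second bound is direct for integer $t$, and follows for other $t$ by Hölder's inequality.

Suppose there were more than $\mathcal N(\lambda_0)$ bumps. Then some such $f\ne0$ would be orthogonal to all eigenvectors with $\lambda_0\alpha_j\le1$. It would satisfy $\|f\|^2_{(n)}\le\lambda_0J(f)$ and $\|f\|_{(n)}\le2\|E^J_{\lambda_0}f\|_{(n)}\le2b|f|_s$, so that

$$C_1\bar\lambda\lesssim\lambda_0,\qquad C_1\bar\lambda\lesssim b^2r^{-2\sigma}\le b^2\bar\lambda^{-\sigma/(m-1)}.$$

For large $C_1$, one of these contradicts the definition of $\bar\lambda$.

Only $O(\log n)$ values of $r$ occur, so $H(C_1\bar\lambda)\lesssim nb^2\log n$. By (5.2) and (5.3), $\mathcal N(\bar\lambda/t)\lesssim t^{1/m}nb^2\log n$. Since $nV_J(\lambda)\lesssim\sum_{i\ge0}4^{-i}\mathcal N(2^{-i}\lambda)$, (5.1) follows.

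Now put

$$L=n^{1/(2D)},\qquad G=L^{2\sigma-2}=n^\kappa,\qquad\lambda=\bar\lambda/G^m,\qquad y=\lambda/b^2.$$

By (5.1), $V_Q(\lambda)\lesssim Gb^2\log n$. It remains to show that $b_Q(\lambda)\lesssim L^{\sigma-1}b$. For $y\le1$ this follows from $b_Q(\lambda)^2\lesssim\lambda$, so assume $y>1$.

*The bias.* For $N=1,2,4,\dots$, let $\Pi_N$ project onto the degrees $N\le\nu<2N$. From (2.1) and $b_J(\lambda)\le b$,

$$\|E_\lambda^J\Pi_Nh\|_{(n)}\lesssim bX_N|\Pi_Nh|_m,\qquad X_N=\min(\sqrt y,N^\sigma). \tag{5.4}$$

Let $|h|_s\le1$. On the range of $\Pi_N$, the addition formula gives $\sup|v|\lesssim N^{1-m}|v|_m$. Hence (2.1) implies $|\Pi_NU^J_{\bar\lambda}h|_m\lesssim N^{1-m}b/\bar\lambda$. Writing $h_j$ for the coefficients of $h$ in the eigenvectors of $A$, we also have

$$J(U^J_\lambda h-U^J_{\bar\lambda}h)=\sum_j\frac{\alpha_j}{(1+\lambda\alpha_j)^2}\Bigl(\frac{(\bar\lambda-\lambda)\alpha_jh_j}{1+\bar\lambda\alpha_j}\Bigr)^2\le\frac{b^2}\lambda=\frac1y.$$

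Thus

$$|\Pi_NU_\lambda^Jh|_m\lesssim\theta_N|h|_s,\qquad\theta_N=N^{1-m}b/\bar\lambda+y^{-1/2}.$$

The same quantity is at most $|h|_m$. When $\theta_N<1$, split a function $g\in\mathcal H_{m+1}$ at degree $\theta_N^{-1/\sigma}$, and apply these two bounds to the low and high parts. In all cases we obtain

$$|\Pi_NU_\lambda^Jg|_m\lesssim\min(1,\theta_N^{1/\sigma})\,|g|_{m+1}.$$

Take $|f|_s\le1$, and let $u,g$ be as in (2.5) with $\tilde Q=Q$. Then $|g|_{m+1}\lesssim1$ and $(1+T)u=U^J_\lambda g$. So $|\Pi_NTu|_m\lesssim N^{-1}\min(1,\theta_N^{1/\sigma})$. Since $E^Q_\lambda f=E^J_\lambda f+E^J_\lambda Tu$, (5.4) gives

$$\frac{b_Q(\lambda)}b\lesssim1+\sum_N\frac{X_N}N\min(1,\theta_N^{1/\sigma}). \tag{5.5}$$

To estimate the sum we use

$$\sum_N\frac{X_N}N\lesssim y^{(\sigma-1)/(2\sigma)},\qquad y\le\frac{n^{\sigma/(s-1)}}{G^m}=L^{2\omega},\quad\omega=\frac{D\sigma}{s-1}-m(\sigma-1). \tag{5.6}$$

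The bound on $y$ comes from the definition of $\bar\lambda$ and $b^2\ge1/n$. If $D=D_2$, then $\omega=\sigma$, and (5.6) gives the required estimate.

Suppose then that $D=D_1$. The terms of (5.5) with $N\le L$ total $O(L^{\sigma-1})$. For $N>L$ we treat the two parts of $\theta_N$ separately.

Since $b/\bar\lambda\le\sqrt n/(G^my)=L^{2\sigma+m-1}/y$, the first part is at most $L^{2\sigma}(L/N)^{m-1}X_N^{-2}$. Put $p=\max(2,\sigma)$, and use $\min(1,\theta^{1/\sigma})\le\theta^{1/p}$ and $X_N\le N^\sigma$. The contribution to the $N$th term is at most

$$L^{\sigma-1}(N/L)^{\sigma-1-2\sigma/p-(m-1)/p}.$$

The exponent of $N/L$ is negative because $\sigma\le3$. These contributions therefore total $O(L^{\sigma-1})$.

By (5.6), the second part contributes $O(y^{(\sigma-2)/(2\sigma)})$, which is bounded if $\sigma\le2$. If $2<\sigma\le3$, then $m\ge3$. In this case

$$(6-\omega)(s-1)=(m(\sigma-1)+6)(m+\sigma-1)-(m+1)\sigma(2\sigma-1)$$

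is concave in $\sigma$. It equals $m(m+1)$ at $\sigma=2$ and $(2m+1)(m-3)$ at $\sigma=3$, so $\omega\le6$. Hence

$$y^{(\sigma-2)/(2\sigma)}\le L^{6(\sigma-2)/\sigma}\le L^{\sigma-1},$$

the last inequality being equivalent to $(\sigma-3)(\sigma-4)\ge0$. This completes the bias estimate, and with Theorem 4 we have the main result.

**THEOREM 5.** *Let $m+1<s\le\min(2m,m+3)$. Every design with $n\ge2$ observations satisfies*

$$M_Q(s)\le Cn^\kappa(\log n)\,M_J(s).$$

*Consequently (1.3) holds, and the exponent $\kappa$ of (1.2) cannot be reduced.*

TABLE 1. *The exact exponent $\kappa$.*

| | $s=m+\frac32$ | $s=m+2$ | $s=m+3$ |
|---|---|---|---|
| $m=2$ | $1/12$ | $1/9$ | not covered |
| $m=3$ | $1/16$ | $1/12$ | $1/10$ |
| $m=4$ | $1/21$ | $1/15$ | $2/25$ |

For $s>\min(2m,m+3)$ we have proved a polynomial loss but have not determined its exact exponent. We also leave open whether the reverse ratio $M_J/M_Q$ can be unbounded.

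**REFERENCES**

[1] R. K. BEATSON AND W. ZU CASTELL, *Thinplate splines on the sphere*, SIGMA, 14 (2018), paper 083.

[2] M. SH. BIRMAN AND M. Z. SOLOMYAK, *Piecewise polynomial approximations of functions of the classes $W_p^\alpha$*, Mat. Sb., 73 (1967), pp. 331–355.

[3] R. A. BROWNLEE, E. H. GEORGOULIS AND J. LEVESLEY, *Extending the range of error estimates for radial approximation in Euclidean space and on spheres*, arXiv:0705.4368, 2007.

[4] P. CRAVEN AND G. WAHBA, *Smoothing noisy data with spline functions*, Numer. Math., 31 (1979), pp. 377–403.

[5] J. DUCHON, *Sur l'erreur d'interpolation des fonctions de plusieurs variables par les $D^m$-splines*, RAIRO Anal. Numér., 12 (1978), pp. 325–334.

[6] T. HANGELBROEK, F. J. NARCOWICH AND J. D. WARD, *Kernel approximation on manifolds I: bounding the Lebesgue constant*, SIAM J. Math. Anal., 42 (2010), pp. 1732–1760.

[7] ———, *Polyharmonic and related kernels on manifolds: interpolation and approximation*, Found. Comput. Math., 12 (2012), pp. 625–670.

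[8] T. HANGELBROEK, C. RIEGER AND G. B. WRIGHT, *Kernel approximation beyond the native space – with applications to approximation on manifolds*, arXiv:2606.28564, 2026.

[9] Y. HOU AND Y. LI, *Kernel ridge regression over Hölder classes: function and derivative losses*, arXiv:2607.26065, 2026.

[10] T. KARVONEN, G. SANTIN AND T. WENZEL, *General superconvergence for kernel-based approximation*, arXiv:2505.11435, 2025.

[11] K. KIRCHNER AND D. BOLIN, *Necessary and sufficient conditions for asymptotically optimal linear prediction of random fields on compact metric spaces*, Ann. Statist., 50 (2022), pp. 1038–1065.

[12] O. V. MATVEEV, *Spline interpolation of functions of several variables and bases in Sobolev spaces*, Trudy Mat. Inst. Steklov., 198 (1992), pp. 125–152.

[13] R. SCHABACK, *Improved error bounds for scattered data interpolation by radial basis functions*, Math. Comp., 68 (1999), pp. 201–216.

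[14] ———, *Superconvergence of kernel-based interpolation*, J. Approx. Theory, 235 (2018), pp. 1–19.

[15] M. L. STEIN, *Interpolation of Spatial Data: Some Theory for Kriging*, Springer, New York, 1999.

[16] G. WAHBA, *Spline interpolation and smoothing on the sphere*, SIAM J. Sci. Stat. Comput., 2 (1981), pp. 5–16; erratum, 3 (1982), pp. 385–386.
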